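\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\e}{\epsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Spike-trains within half a Rayleigh length]{Error sets and least squares
reconstruction of spike-trains within half a Rayleigh length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A spike-train $F$ with $d$ real nodes is to be recovered by unweighted least
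squares from its Fourier transform on $[-\Omega,\Omega]$. We prove that, for exact
data, a critical point with distinct nodes must equal $F$ if each of its nodes is
within half a Rayleigh length, $1/(4\Omega)$, of the corresponding true node.
Nothing is assumed about $d$, the separation of the nodes, or the complex
amplitudes. No radius larger than one half works for all $d$.

For noisy data and a radius of $\rho<1/2$ Rayleigh lengths, the residual at such a
critical point is at most $C(\rho)d^{4\rho}$ times the noise. For nonnegative
amplitudes, and ordered nodes confined to intervals of length $\rho$ containing the
true ones, this bound holds at every local minimum, including collisions and
boundary points.

We also describe the error set of $F$ at all noise levels, within the same half
Rayleigh length. In the coefficients of the Prony polynomial, the residual for exact
data increases along rays from the true polynomial, and it agrees with the Fisher
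norm up to a factor $O(d)$.
\end{abstract}

\maketitle

\section{Introduction}

The most direct way to recover a spike-train from band-limited data is to fit its
parameters by least squares. This problem is not convex. Moreover, when nodes nearly
collide, the sets of signals that fit the data become very thin and curved.
Akinshin, Goldman and Yomdin \cite{AGY} described these \emph{error sets} for one
regular cluster and small noise. They proposed to study them for general patterns of
collision, and to use their shape together with a priori information on the signal.

We address both questions for Fourier measurements. One might expect that a local
search has to start closer to the true nodes than they are to each other. We show
that no spurious critical point with distinct nodes occurs within half a Rayleigh
length, however many nodes there are and however they are arranged.

\subsection{Setting of the problem}

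A spike-train $F=(a,x)$ and its Fourier transform are
\[
 F(t)=\sum_{j=1}^d a_j\delta(t-x_j),\qquad
 \cF(F)(s)=\sum_{j=1}^d a_je^{-2\pi i x_js},\qquad a\in\CC^d,\ x\in\R^d .
\]
Unless stated otherwise, nodes may repeat and amplitudes may vanish. Let $\cP_d$ be
the set of spike-trains with $x_1<\dots<x_d$. Given data
$\Phi\in L^2[-\Omega,\Omega]$, the \emph{least squares functional} of a trial signal
$G=(b,y)$ is
\[
 L(G)=\frac1{2\Omega}\int_{-\Omega}^{\Omega}|\Phi(s)-\cF(G)(s)|^2\,ds .
\]
The data measure $F$ with \emph{noise level} $\e$ if $L(F)\le\e^2$, and they are
\emph{exact} if $L(F)=0$. We call $G$ a \emph{critical point} if the derivatives of
$L$ in all the nodes and all the complex amplitudes vanish at $G$.

\begin{definition}
The error set $E_\e(F)$ consists of all $G\in\cP_d$ for which the root mean square
of $\cF(G)-\cF(F)$ on $[-\Omega,\Omega]$ is at most $\e$.
\end{definition}

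The \emph{Prony polynomial} of a node vector $y$ is $Q_y(t)=\prod_j(t-y_j)$.

\subsection{Normalization}

We take the \emph{Rayleigh length} $1/(2\Omega)$ as the unit of length, so that
$\Omega=1/2$ from now on. The inverse Fourier transform identifies $L^2[-1/2,1/2]$
with the Paley--Wiener space $PW$ of entire functions of exponential type at most
$\pi$ that belong to $L^2(\R)$. Its norm and inner product are denoted by
$\|\cdot\|$ and $\ip fg=\int_\R f\bar g$. Let $\varphi\in PW$ correspond to $\Phi$,
and put $K(t)=\sin(\pi t)/(\pi t)$. Then
\begin{equation}\label{eq:repr}
 L(G)=\|\varphi-K*G\|^2,\qquad
 \ip{K*G}{g}=\sum_j b_j\overline{g(y_j)}\quad(g\in PW).
\end{equation}

\begin{definition}
For a real monic polynomial $P$ of degree $d$, let $H_P$ be the space of $g\in PW$
such that $g/P$ is entire. Let $V(P)$ be the squared norm of the orthogonal
projection of $\varphi$ to $H_P$. For $\varphi=K*F$ we write $V_F$ in place of $V$.
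\end{definition}

If the $y_j$ are distinct, then $V(Q_y)=\min_bL(b,y)$ by \eqref{eq:repr}. In
particular, the node vectors of signals in $E_\e(F)$ are the increasing $y$ with
$V_F(Q_y)\le\e^2$. For each such $y$ the admissible amplitudes form an ellipsoid
centered at the best fit. The function $V$ remains defined when two roots of $P$
collide and become complex conjugate.

For a radius $\rho>0$ we use throughout the constants
\begin{equation}\label{eq:const}
 A=(C_0d)^{2\rho},\qquad \gamma=\frac{\pi\rho\cot(\pi\rho)}{A^2},
\end{equation}
where $C_0\ge1$ is the absolute constant of Lemma \ref{lem:move}, and $\gamma$ is
used only for $\rho\le1/2$. Thus $0<\gamma<1$ for $\rho<1/2$, and $\gamma=0$ for
$\rho=1/2$. For fixed $d$, both constants tend to $1$ as $\rho\to0$.

\subsection{Sketch of the main results}

\begin{enumerate}[leftmargin=*]
\item \emph{Let $G=(b,y)$ be a critical point with distinct nodes and
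$\|y-x\|_\infty\le\rho\le1/2$. Then $\gamma^2L(G)\le L(F)$, and for exact data
$G=F$} (Theorem \ref{thm:crit}). For $\rho<1/2$, such a point therefore obeys every
worst case error bound for $F$, with the noise level multiplied by a factor
polynomial in $d$ (Corollary \ref{cor:rates}).

\item \emph{For nonnegative amplitudes, and ordered nodes confined to intervals of
length $\rho\le1/2$ containing the true ones, the same conclusions hold at every
local minimum} (Theorem \ref{thm:pos}).

\item \emph{For each $\rho>1/2$, the conclusion $G=F$ in both statements fails for
some positive spike-train} (Theorem \ref{thm:sharp}).

\item \emph{Let $F\in\cP_d$ have nonzero amplitudes. For $\|y-x\|_\infty\le\rho$,
the residual $V_F(Q_y)^{1/2}$ equals the Fisher norm of $Q_y-Q_x$ up to the factor
$A$. For $\rho\le1/2$ it increases along the segment from $Q_x$ to $Q_y$} (Theorem
\ref{thm:geom}). So in this range the Cram\'er--Rao ellipsoid, drawn in the space of
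Prony polynomials, describes the error set at every noise level.

\item \emph{Suppose that each node is known to lie in a given interval of length
$\rho<1/2$. Then a polynomial with residual at most $2\e/\gamma$, possibly with
nonreal roots, is found with at most $1+3d\log(1+A\|\varphi\|/\e)$ evaluations of
$V$ and its gradient} (Theorem \ref{thm:prior}).
\end{enumerate}

The constant $1/2$ comes from Lemma \ref{lem:pos}: an integrable real function of
exponential type $2\pi$ has positive integral if it is nonzero and is negative only
on finitely many intervals, each of length at most $1/2$.

\subsection{Organization of the text}

Section \ref{sec:related} reviews earlier work, and Section \ref{sec:proc} presents
the reconstruction procedures. Section \ref{sec:tools} proves the basic inequality.
It is applied to the error set in Section \ref{sec:geom} and to least squares in
Section \ref{sec:ls}. Section \ref{sec:sharp} contains the counterexample. Appendix
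\ref{app:move} proves an estimate on moving zeros, and Appendix \ref{app:disc}
treats finitely many samples.

\section{Related work and discussion}\label{sec:related}

\subsection{Error sets and optimal rates}

For one regular cluster of size $h$ and $\e\lesssim h^{2d-1}$, it is shown in
\cite{AGY} that the error set is concentrated along the \emph{Prony varieties}
$S_q(F)$, on which the moments of order at most $q$ are those of $F$. Goldman, Salman
and Yomdin \cite{GSY} showed that for $q\ge d$ these varieties are given by linear
equations on the Prony polynomial. This suggests the coordinates used here.

Minimax rates for a cluster accompanied by separated nodes were found in \cite{BGY}.
Optimal rates for Prony's method and for ESPRIT are proved in \cite{KDB} and
\cite{HL}. For a fixed number of nodes in one cluster, \cite{WLJC} compares the Bayes
risk with the Cram\'er--Rao bound at all noise levels, using a global least squares
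minimizer. The need of nonlinear least squares for a very accurate starting point is
pointed out in \cite[Section 1.4]{BGY}, where the analysis of this method is proposed
as a problem.

\subsection{Basins of attraction}

Explicit basins for least squares are given in \cite{TA,FC,KFL}, under a separation
hypothesis. For example, \cite[Theorem 1]{KFL}, specialized to the ideal low-pass
filter, requires a separation of the order of the Rayleigh length times the squared
dynamic range of the amplitudes. Its radius is at most half the separation, and
shrinks as the dynamic range grows. These papers prove local convexity or convergence
rates, and \cite{TA,KFL} allow more general measurements. We ask instead where the
critical points can lie, and obtain a sharp radius that is the same for all signals.

\subsection{Sources of the method}

Elimination of the amplitudes is the variable projection method \cite{GP}, and
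writing the result in terms of the Prony polynomial is classical \cite{BM}. Testing a
critical point against the ratio of the true and the fitted denominators is an idea
from system identification \cite{AS}. Hardt, Ma and Recht \cite{HMR} use it when this
ratio has positive real part at every frequency. Our ratio $Q_x/Q_y$ changes sign at
the nodes, so pointwise positivity is not available, and Lemma \ref{lem:pos} takes its
place. That lemma is related to the $L^1$ concentration inequalities of Donoho and
Logan \cite{DL}, but it has no hypothesis on the density of the exceptional set.

\subsection{Limitations}

All results are one-dimensional and concern the unweighted norm. We do not discuss how
to obtain the initial localization of the nodes. We do not know whether the powers of
$d$ in our theorems are necessary. The examples for $\rho>1/2$ have many nodes, and
their spurious points have zero amplitudes. They do not exclude a larger radius for a
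fixed $d$, or for critical points with nonzero amplitudes.

\section{Reconstruction given approximate positions of the nodes}\label{sec:proc}

Suppose we know that $x$ lies in a box $B=I_1\times\dots\times I_d$, where the $I_j$
are compact intervals with lengths in $(0,\rho]$ and $\rho<1/2$. The intervals may
overlap or coincide, so this information need not say anything about the inner
structure of a cluster.

If the amplitudes are nonnegative, one may minimize $L$ locally over
\[
 \cP^+(B)=\{(b,y):\ b_j\ge0,\ y\in B,\ y_1\le\dots\le y_d\}.
\]
If $F\in\cP^+(B)$, every local minimum has residual at most $\e/\gamma$, by Theorem
\ref{thm:pos}. Since amplitudes of $F$ may vanish, $d$ can be an upper bound for the
number of spikes.

For general amplitudes, Theorem \ref{thm:crit} does not prevent a search over real
nodes from stopping at a collision. We therefore pass to the set
\[
 \cC(B)=\operatorname{conv}\{Q_y:\ y\in B\}.
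\]
It is a $d$-dimensional polytope, since $Q_y$ is affine in each $y_j$, and
$y\mapsto Q_y$ is a local diffeomorphism at vectors with distinct entries. Although
$V$ need not be convex, the classical center of gravity method applies to it.

\medskip
\noindent\textbf{Cutting procedure.} Put $\cC_0=\cC(B)$. For $k=0,\dots,n-1$:
\begin{enumerate}
\item let $P_k$ be the centroid of $\cC_k$;
\item put $\cC_{k+1}=\{P\in\cC_k:\ dV(P_k)[P-P_k]\le0\}$.
\end{enumerate}
Return the $P_k$ with the least value of $V$.
\medskip

As long as the residual at $P_k$ exceeds $\e/\gamma$, the cut keeps the true
polynomial. Theorem \ref{thm:prior} bounds the number of cuts independently of the
separation of the nodes. It does not count the cost of computing centroids.

\section{Prony polynomials and band-limited functions}\label{sec:tools}

\subsection{Functions with short negative intervals}

\begin{lemma}\label{lem:pos}
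Let $f\not\equiv0$ be an entire function of exponential type at most $2\pi$, real and
integrable on $\R$. Suppose that $\{f<0\}$ has finitely many components, each of
length at most $\rho$, where $0<\rho\le1/2$. Then
\[
 \int_\R f>\pi\rho\cot(\pi\rho)\,\|f\|_1 .
\]
\end{lemma}

\begin{proof}
For $|u|<2\pi$ we have
\[
 1-\frac u2\cot\frac u2=\sum_{k\ge1}c_ku^{2k},\qquad
 c_k=\frac{2\zeta(2k)}{(2\pi)^{2k}}>0 .
\]
Let $J=(\alpha,\beta)$ have length $\ell\le1/2$. The Euler--Maclaurin formula
\begin{equation}\label{eq:EM}
 \int_Jf-\frac\ell2\big(f(\alpha)+f(\beta)\big)
 =\sum_{k\ge1}c_k\ell^{2k}\int_J(-1)^kf^{(2k)}
\end{equation}
holds for $e^{i\xi t}$ with $|\xi|\le2\pi$, because both sides are then equal to
$(1-\frac{\xi\ell}2\cot\frac{\xi\ell}2)\int_Je^{i\xi t}dt$. The series converges
uniformly in these $\xi$. Our $f$ is an integral of such exponentials against a
continuous density, so \eqref{eq:EM} holds for $f$.

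Bernstein's inequality \cite[Chapter 11]{Boas} gives $\|f^{(n)}\|_1\le(2\pi)^n\|f\|_1$.
Also $\int_\R f^{(2k)}=0$ for $k\ge1$. Hence the positive part $f_k$ of
$(-1)^{k+1}f^{(2k)}$ satisfies
\[
 \int_\R f_k\le\tfrac12(2\pi)^{2k}\|f\|_1 .
\]
Sum \eqref{eq:EM} over the components of $Z=\{f<0\}$. As $f$ vanishes at their
endpoints,
\[
 \int_Z|f|\le\sum_{k\ge1}c_k\rho^{2k}\int_Zf_k
 <\sum_{k\ge1}c_k\rho^{2k}\int_\R f_k
 \le\tfrac12\big(1-\pi\rho\cot(\pi\rho)\big)\|f\|_1 .
\]
The middle inequality is strict already in the term $k=1$. Otherwise $f$ would be
concave, nonnegative and integrable on a half-line, and would vanish there. It remains
to use $\int f=\|f\|_1-2\int_Z|f|$.
\end{proof}

\subsection{The basic inequality}

The next lemma is proved in Appendix \ref{app:move}.

\begin{lemma}\label{lem:move}
There is an absolute constant $C_0\ge1$ with the following property. Let $(\sigma,p)$
be $(\pi,2)$ or $(2\pi,1)$. Let $x,y\in\R^d$ with $\|x-y\|_\infty\le\rho$, and let $S$
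be entire of exponential type at most $\sigma$ with $Q_yS\in L^p(\R)$. Then
\[
 \|Q_xS\|_p\le(C_0d)^{2\sigma\rho/\pi}\|Q_yS\|_p .
\]
\end{lemma}

\begin{proposition}\label{prop:angle}
Let $x,y\in\R^n$, $0\le n\le d$, with $\|x-y\|_\infty\le\rho$. Let $S\not\equiv0$ be
entire with $Q_yS\in PW$. Then $Q_xS\in PW$ and
\begin{equation}\label{eq:norm}
 A^{-1}\|Q_yS\|\le\|Q_xS\|\le A\|Q_yS\| .
\end{equation}
If $\rho\le1/2$, then also
\begin{equation}\label{eq:angle}
 \ip{Q_yS}{Q_xS}>\gamma\max\big(\|Q_xS\|^2,\|Q_yS\|^2\big)\ge\gamma\|Q_xS\|\,\|Q_yS\| .
\end{equation}
\end{proposition}

\begin{proof}
The case $n=0$ is trivial. Polynomial factors do not change the exponential type, so
\eqref{eq:norm} follows from Lemma \ref{lem:move} with $p=2$.

Put $S^*(z)=\overline{S(\bar z)}$ and $f=Q_xQ_ySS^*$. This function has type at most
$2\pi$, and it is real and integrable on $\R$. The set $\{f<0\}$ is bounded, so it has
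finitely many components. A component contains none of the $x_j,y_j$, and hence some
factor $(t-x_j)(t-y_j)$ is negative on all of it. Its length is therefore at most
$\rho$. By Lemma \ref{lem:pos},
\[
 \ip{Q_yS}{Q_xS}=\int f>\pi\rho\cot(\pi\rho)\|f\|_1 .
\]
Lemma \ref{lem:move} with $p=1$ gives $\|Q_xS\|^2=\|Q_x\cdot Q_xSS^*\|_1\le A^2\|f\|_1$,
and likewise $\|Q_yS\|^2\le A^2\|f\|_1$.
\end{proof}

The following consequence may be compared with Kadec's $1/4$ theorem \cite{Kadec}. It
gives no uniform bound on the inverse matrix, but neither sequence has to be close to
a lattice.

\begin{corollary}\label{cor:det}
If $x,y\in\R^d$ are strictly increasing and $\|x-y\|_\infty\le1/2$, then
$\det[K(y_i-x_j)]>0$.
\end{corollary}

\begin{proof}
If the determinant vanishes, some nonzero function $\sum a_jK(\cdot-x_j)$ has the form
$Q_yS$. By \eqref{eq:repr} it is orthogonal to $Q_xS$, contrary to \eqref{eq:angle}.
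Now move $y$ linearly to $x$, where the matrix is a Gram matrix.
\end{proof}

\subsection{The differential of $V$}

Let $\cS$ be the Hilbert space of entire $S$ with $t^dS\in PW$, normed by $\|t^dS\|$.
By the closed graph theorem, multiplication $M_R$ by a polynomial $R$ of degree at most
$d$ is bounded from $\cS$ to $PW$. For monic $P$ of degree $d$, the operator $M_P$ is an
isomorphism onto $H_P$. Therefore
\begin{equation}\label{eq:var}
 V(P)=\sup_{S\ne0}\frac{|\ip{\varphi}{PS}|^2}{\|PS\|^2}
 =\max_{S\in\cS}\big(2\re\ip{\varphi}{PS}-\|PS\|^2\big).
\end{equation}
The maximum is attained at $S_P=(M_P^*M_P)^{-1}M_P^*\varphi$, which is real analytic in
$P$, and $PS_P$ is the projection of $\varphi$ to $H_P$. Differentiating the last
expression at its maximizer gives $dV(P)[R]=2\re\ip{\varphi-PS_P}{RS_P}$ for real $R$
of degree less than $d$. Since $\varphi-PS_P\perp PS_P$, every real monic $\tilde P$ of
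degree $d$ satisfies
\begin{equation}\label{eq:dV}
 \tfrac12\,dV(P)[\tilde P-P]=\re\ip{\varphi}{\tilde PS_P}-\ip{PS_P}{\tilde PS_P}.
\end{equation}

\section{The geometry of the error set for arbitrary nodes}\label{sec:geom}

\subsection{The general case}

In this section $F=(a,x)\in\cP_d$ has nonzero amplitudes. For a real polynomial $R$ of
degree less than $d$, put
\[
 \|R\|_F=\sup_{0\ne S\in\cS}\frac{|\ip{K*F}{RS}|}{\|Q_xS\|}.
\]
Set $w_j=-R(x_j)/Q_x'(x_j)$. For $g=Q_xS$ we have $g'(x_j)=Q_x'(x_j)S(x_j)$, so the
numerator equals $|\ip{\sum a_jw_jK'(\cdot-x_j)}{g}|$. Hence
\[
 \|R\|_F=\min_{c\in\CC^d}\Big\|\sum_ja_jw_jK'(\cdot-x_j)-\sum_jc_jK(\cdot-x_j)\Big\| .
\]
The $2d$ functions $K(\cdot-x_j)$, $K'(\cdot-x_j)$ are linearly independent, so this is
a Euclidean norm. We call it the \emph{Fisher norm}. Up to the noise variance, its
square is the Fisher information for a displacement $w$ of the nodes, when the
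amplitudes are unknown and the noise is white and Gaussian. Its balls are thus the
Cram\'er--Rao ellipsoids. For $R=Q_y-Q_x$,
\[
 w_j=(y_j-x_j)\prod_{i\ne j}\frac{x_j-y_i}{x_j-x_i}.
\]
By the next theorem, replacing $y_j-x_j$ with $w_j$ makes the infinitesimal description
of the error set valid, up to the factor $A$, even for displacements much larger than
the gaps between the nodes.

\begin{theorem}\label{thm:geom}
Let $F=(a,x)\in\cP_d$ have nonzero amplitudes, and let $\cC_\rho(x)$ be the convex hull
of $\{Q_y:\|y-x\|_\infty\le\rho\}$.
\begin{enumerate}[leftmargin=*]
\item For every $\rho>0$ and every $y$ with $\|y-x\|_\infty\le\rho$,
\[
 A^{-1}\|Q_y-Q_x\|_F\le V_F(Q_y)^{1/2}\le A\|Q_y-Q_x\|_F .
\]
The left inequality holds with any $P\in\cC_\rho(x)$ in place of $Q_y$.
\item $V_F$ is strictly increasing along every segment in $\cC_{1/2}(x)$ issuing from
$Q_x$. In particular, $\{P\in\cC_{1/2}(x):V_F(P)\le\e^2\}$ is star-shaped about $Q_x$
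for every $\e\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:repr}, $\ip{K*F}{Q_xS}=0$ for all $S$. So \eqref{eq:var} reads
\begin{equation}\label{eq:VF}
 V_F(P)^{1/2}=\sup_{S\ne0}\frac{|\ip{K*F}{(P-Q_x)S}|}{\|PS\|}.
\end{equation}
Statement 1 follows from \eqref{eq:norm}, since the bound $\|PS\|\le A\|Q_xS\|$ is
preserved under convex combinations of $P$.

Let $P\in\cC_{1/2}(x)$, $P\ne Q_x$. Then $V_F(P)>0$ by statement 1, so $S_P\ne0$. By
\eqref{eq:dV},
\[
 dV_F(P)[P-Q_x]=2\ip{PS_P}{Q_xS_P}.
\]
This is a convex combination of numbers $2\ip{Q_yS_P}{Q_xS_P}$, which are positive by
\eqref{eq:angle}.
\end{proof}

\subsection{Nodes in a bounded interval}

Here $\asymp$ and $\lesssim$ involve constants depending only on $d$.

\begin{proposition}\label{prop:prony}
If the nodes of $F$ lie in $[-1,1]$, then
\[
 \|R\|_F\asymp\max_{0\le k<d}\Big|\sum_ja_jR(x_j)x_j^k\Big| .
\]
\end{proposition}

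\begin{proof}
By \eqref{eq:norm} with $\rho=1$, we have $\|Q_xS\|\asymp\|t^dS\|$. In
$\ip{K*F}{RS}=\sum a_jR(x_j)\overline{S(x_j)}$ we may replace $S$ by its interpolation
polynomial at the nodes. By Newton's formula, its coefficients are
$\lesssim\max_{k<d}\sup_{[-1,1]}|S^{(k)}|\lesssim\|t^dS\|$. This proves the upper bound.

Conversely, $v(t)=K(t/2d)^{2d}$ has no zeros in $[-1,1]$. Let $q$ be the polynomial of
degree less than $d$ that interpolates $t^k/v$ at the nodes. Then $S=qv$ lies in $\cS$,
with $\|t^dS\|\lesssim1$ and $S(x_j)=x_j^k$.
\end{proof}

For $R=P-Q_x$ and $P=\sum p_it^i$, the sums in the proposition equal
$\sum_ip_im_{i+k}(F)$, where $m_n(F)=\sum a_jx_j^n$. These are the left sides of Prony's
linear equations. For real $F$ and $d\le q\le2d-1$, the first $q-d+1$ of them define the
node projection of $S_q(F)$ \cite[Theorem 2.3]{GSY}. So the ellipsoid of Theorem
\ref{thm:geom} is obtained by relaxing the equations of the Prony varieties, however
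many scales the cluster has.

\section{Worst case error of local least squares}\label{sec:ls}

\subsection{Critical points}

\begin{theorem}\label{thm:crit}
Let $\varphi\in PW$, and let $G=(b,y)$ be a critical point of $L$ with distinct nodes.
Let $F=(a,x)$ be any spike-train with $\|x-y\|_\infty\le\rho\le1/2$. Then
\begin{equation}\label{eq:main}
 \gamma\,\|\varphi-K*G\|\le\|\varphi-K*F\| .
\end{equation}
If $\varphi=K*F$, then $G=F$ as measures, also in the case $\rho=1/2$.
\end{theorem}

\begin{proof}
Put $r=\varphi-K*G$, and suppose that $r\ne0$. By \eqref{eq:repr}, criticality means that
\[
 r(y_j)=0,\qquad \re\big(b_j\overline{r'(y_j)}\big)=0,\qquad j=1,\dots,d.
\]
Write $r=Q_yS$ and put $g=Q_xS$. Then $g(x_j)=0$, and
$g(y_j)=r'(y_j)Q_x(y_j)/Q_y'(y_j)$ is a real multiple of $r'(y_j)$. Hence
$\ip{K*F}{g}=0$ and $\re\ip{K*G}{g}=0$. By \eqref{eq:angle},
\[
 \gamma\|r\|\,\|g\|<\ip rg=\re\ip{\varphi-K*F}{g}\le\|\varphi-K*F\|\,\|g\| .
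\]
This proves \eqref{eq:main}. The strict inequality also shows that $r\ne0$ is impossible
for exact data. In that case $\cF(G-F)$ vanishes on an interval, so $G=F$.
\end{proof}

\begin{remark}
The theorem holds with the same constant for several snapshots with common nodes, that
is, for vector-valued amplitudes and data. Apply the first inequality of
\eqref{eq:angle} to each nonzero component of $r$, and add.
\end{remark}

\begin{corollary}\label{cor:rates}
In Theorem \ref{thm:crit}, let $\rho<1/2$ and $L(F)\le\e^2$. Then
\[
 \|K*(G-F)\|\le(1+\gamma^{-1})\e,\qquad
 \max_{|s|\le1/2}|\cF(G-F)(s)|\le\pi d\,(1+\gamma^{-1})\e .
\]
\end{corollary}

\begin{proof}
The first bound follows from \eqref{eq:main}. For the second, use
\cite[Theorem 2.3]{Erd}: on an interval of length one, the maximum modulus of a sum of
$n$ exponentials with real frequencies is at most $\pi n/2$ times its $L^2$ norm.
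\end{proof}

Thus $G$ belongs to the uniform Fourier error set studied in \cite{AGY,BGY}, at a noise
level $C(d,\rho)\e$. For instance, let $F$ consist of a regular cluster of $p$ nodes of
size $h$ and of well separated further nodes, with amplitudes bounded below, as in
\cite[Theorem 2.6]{BGY}. For $\e\le ch^{2p-1}$, that theorem shows that $G$ has errors
$O(\e h^{-2p+2})$ in the cluster nodes, $O(\e h^{-2p+1})$ in the cluster amplitudes, and
$O(\e)$ in the other parameters. These are the minimax rates.

\subsection{Nonnegative amplitudes}

\begin{theorem}\label{thm:pos}
Let $B$ be a product of compact intervals of length at most $\rho\le1/2$. Let
$\varphi\in PW$, and let $G$ be a local minimum of $L$ on $\cP^+(B)$. Then
\eqref{eq:main} holds for every $F\in\cP^+(B)$. If $\varphi=K*F$ for such an $F$, then
$G=F$ as measures.
\end{theorem}

\begin{proof}
The imaginary part of $\varphi$ on $\R$ adds the same constant to $L(G)$ and $L(F)$. As
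$\gamma<1$, we may assume that $\varphi$ is real. Let $G=(b,y)$, $F=(a,x)$, and suppose
that $r=\varphi-K*G\ne0$. Varying the amplitudes shows that
\begin{equation}\label{eq:kkt}
 r(y_j)\le0\ \text{ for all }j,\qquad r(y_j)=0\ \text{ if }b_j>0 .
\end{equation}

\emph{Step 1: a test function.}
Let $(\alpha,\beta)$ be a component of $\{r>0\}$, possibly unbounded. If it contains
$x_j$, then $y_j\le\alpha$ or $y_j\ge\beta$ by \eqref{eq:kkt}. Call $x_j$ a left or a
right node accordingly. Since $x$ and $y$ are both ordered, no left node exceeds a right
node. If there are left nodes, let $u$ be the largest, and select the interval
$(\alpha,u)$ and the factor $(t-u)/(t-\alpha)$. If there are right nodes, let $v$ be the
smallest, and select the interval $(v,\beta)$ and the factor $(t-v)/(t-\beta)$.

Do this for all components, and let $T$ be the product of the selected factors. There
are at most $d$ selected intervals. They are disjoint, and each has length at most
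$\rho$, since it lies between some $x_j$ and $y_j$. Each factor is negative exactly on
its own interval. Every pole of $T$ is a zero of $r$ and has order at most two. At a
double pole $r$ is positive on both sides, so it has a multiple zero. Hence $g=rT$ is
entire. Proposition \ref{prop:angle}, applied to the poles and zeros of $T$, gives
$g\in PW$ and
\begin{equation}\label{eq:rg}
 \ip rg>\gamma\|r\|\,\|g\| .
\end{equation}

\emph{Step 2: $g(x_j)\le0$ for all $j$.}
On a selected interval $r>0$ and $T<0$, so $g\le0$ on its closure. These closures contain
every $x_j$ with $r(x_j)>0$. At a node $x_j$ outside them, $r\le0$ and $T>0$.

\emph{Step 3: $g(y_j)=0$ if $b_j>0$.}
By \eqref{eq:kkt}, it suffices to consider a pole $\alpha$ of $T$ that is one of the
$y_j$. We show that the order of the zero of $r$ at $\alpha$ exceeds the order of the
pole. By symmetry, assume that $\alpha$ is the left end of a selected interval. Then
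$y_l\le\alpha<x_l$ for some $l$. Let $i$ be the largest index with $y_i=\alpha$. We have
$i\ge l$, so $x_i>\alpha$, and $y_i$ can be increased slightly within $\cP^+(B)$.

If $b_i=0$, we could move $y_i$ into $\{r>0\}$ without changing $L$, and then decrease
$L$ by increasing $b_i$. So $b_i>0$. Now $\partial L/\partial y_i=-2b_ir'(\alpha)\ge0$,
while $r>0$ to the right of $\alpha$. Hence $r'(\alpha)=0$, which suffices for a simple
pole.

At a double pole the same argument applies on the left. The smallest index $k$ with
$y_k=\alpha$ has $x_k<\alpha$ and $b_k>0$. In particular $k\ne i$. Move $y_i$ to
$\alpha+\eta/b_i$ and $y_k$ to $\alpha-\eta/b_k$, with $\eta>0$ small. This changes $K*G$
by $O(\eta^2)$ in norm, and changes $L$ by
\[
 -r''(\alpha)\,(b_i^{-1}+b_k^{-1})\,\eta^2+O(\eta^3).
\]
So $r''(\alpha)\le0$. Since $r\ge0$ near $\alpha$, we get $r''(\alpha)=0$, as required.

\emph{Step 4.} By \eqref{eq:repr} and Steps 2 and 3,
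\[
 \ip rg=\ip{\varphi-K*F}{g}+\sum_ja_jg(x_j)-\sum_jb_jg(y_j)\le\|\varphi-K*F\|\,\|g\| .
\]
Together with \eqref{eq:rg}, this gives both assertions, as in Theorem \ref{thm:crit}.
\end{proof}

\subsection{Minimization over the polytope}

Call $P\in\cC(B)$ \emph{stationary} if $dV(P)[\tilde P-P]\ge0$ for all
$\tilde P\in\cC(B)$. Every local minimum is stationary. For $F=(a,x)\in\cP_d$ with
nonzero amplitudes, and real $R$ of degree less than $d$, put
\[
 \|R\|_*=\sup_{S\ne0}\frac{\|RS\|}{\|Q_xS\|},\qquad
 \sigma(F)=\min_{R\ne0}\frac{\|R\|_F}{\|R\|_*}>0 .
\]

\begin{theorem}\label{thm:prior}
Let $B$ be a product of compact intervals with lengths in $(0,\rho]$, where $\rho<1/2$.
Let $F=(a,x)$ satisfy $x\in B$ and $\|\varphi-K*F\|\le\e$, where $\e>0$.
\begin{enumerate}[leftmargin=*]
\item Every stationary $P$ satisfies $\gamma^2V(P)\le\min_{\cC(B)}V\le\e^2$.
\item If $n>3d\log(1+A\|\varphi\|/\e)$, then $n$ steps of the cutting procedure return a
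polynomial $P$ with $V(P)^{1/2}\le2\e/\gamma$.
\item If $F\in\cP_d$ has nonzero amplitudes and $\e\le\gamma\sigma(F)/(60A)$, then there
is exactly one stationary point, namely the global minimum of $V$ on $\cC(B)$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Any two points of $B$ are at distance at most $\rho$. By bilinearity and the triangle
inequality, \eqref{eq:angle} gives
\begin{equation}\label{eq:hull}
 \ip{PS}{\tilde PS}\ge\gamma\|PS\|\,\|\tilde PS\|,\qquad P,\tilde P\in\cC(B).
\end{equation}
By \eqref{eq:var} and \eqref{eq:dV}, it follows that
\[
 \tfrac12\,dV(P)[\tilde P-P]\le\|\tilde PS_P\|\big(V(\tilde P)^{1/2}-\gamma V(P)^{1/2}\big).
\]
As $S_P\ne0$ whenever $V(P)>0$, we obtain
\begin{equation}\label{eq:cut}
 V(\tilde P)<\gamma^2V(P)\quad\Longrightarrow\quad dV(P)[\tilde P-P]<0 .
\end{equation}
Also $V(Q_x)\le\e^2$, because $K*F\perp H_{Q_x}$. This proves statement 1.

2. We may assume that $\varphi\ne0$. Put $\tau=(1+A\|\varphi\|/\e)^{-1}$, and let
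$P_\tau=(1-\tau)Q_x+\tau P$ with $P\in\cC(B)$. By \eqref{eq:hull} and \eqref{eq:norm},
\[
 \|P_\tau S\|\ge(1-\tau)\|Q_xS\|,\qquad
 |\ip{\varphi}{P_\tau S}|\le\big((1-\tau)\e+\tau A\|\varphi\|\big)\|Q_xS\| .
\]
So $V(P_\tau)^{1/2}\le2\e$. Suppose that $V(P_k)^{1/2}>2\e/\gamma$ for all $k<n$. By
\eqref{eq:cut}, each $dV(P_k)$ is nonzero, and no cut removes any $P_\tau$. Hence
$\operatorname{vol}\cC_n\ge\tau^d\operatorname{vol}\cC_0$. By Gr\"unbaum's theorem
\cite{Gr}, a half-space whose boundary passes through the centroid of a convex body
contains at most the fraction $1-1/e$ of its volume. Thus $\tau^d\le(1-1/e)^n$, which
implies $n\le3d\log(1/\tau)$, a contradiction.

3. Write $\sigma=\sigma(F)$, and note that $\e\le\sigma/60$. A stationary $P$ satisfies
$V_F(P)^{1/2}\le V(P)^{1/2}+\e\le2\e/\gamma$. By Theorem \ref{thm:geom}, it lies in the
ellipsoid
\[
 \mathcal E=\{P:\ \|P-Q_x\|_F\le\sigma/30\}.
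\]
It suffices to show that $V$ is strictly convex on $\mathcal E$. Indeed, each of two
distinct stationary points would then have a larger value of $V$ than the other.

Let $P\in\mathcal E$ and $r=PS_P$. Since $\|P-Q_x\|_*\le1/30$, we have
\[
 \tfrac{29}{30}\|Q_xS\|\le\|PS\|\le\tfrac{31}{30}\|Q_xS\|\qquad(S\in\cS).
\]
By \eqref{eq:VF}, $\|r\|\le\e+\sigma/29$, so $\e+\|r\|\le0.068\,\sigma$. Fix $R\ne0$, and
use $S_P+sS$ as a trial element in \eqref{eq:var} for the polynomial $P+sR$. This gives a
lower bound for $V(P+sR)$ that is exact at $s=0$. Comparing the coefficients of $s^2$,
\begin{align*}
 \tfrac12\,d^2V(P)[R,R]&\ge2\re\ip{\varphi-r}{RS}-\|RS_P+PS\|^2\\
 &\ge2\re\ip{\varphi-r}{RS}-2\|PS\|^2-2\|RS_P\|^2 .
\end{align*}
The supremum of the last expression over $S$ is $\frac12N^2-2\|RS_P\|^2$, where
\[
 N=\sup_{S\ne0}\frac{|\ip{\varphi-r}{RS}|}{\|PS\|}
 \ge\tfrac{30}{31}\big(\|R\|_F-(\e+\|r\|)\|R\|_*\big)\ge0.9\,\|R\|_F .
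\]
Finally, $\|RS_P\|\le\frac{30}{29}\|R\|_*\|r\|\le0.1\,\|R\|_F$. Hence $d^2V(P)[R,R]>0$.
\end{proof}

\begin{remark}
Let the nodes lie in $[-1,1]$, with gaps at least $\eta h$, and let $|a_j|\ge m$. The
sums in Proposition \ref{prop:prony} are obtained by applying $W\operatorname{diag}(a)W^T$
to the coefficient vector of $R$, where $W$ is the Vandermonde matrix of the nodes.
Lagrange's formula gives $\|W^{-1}\|\lesssim(\eta h)^{1-d}$, and $\|R\|_*$ is bounded by a
constant times the norm of the coefficient vector. So $\sigma(F)\gtrsim m(\eta h)^{2d-2}$.
For a regular cluster, uniqueness thus holds up to a noise level of order $h^{2d-2}$, one
power of $h$ beyond the range considered in \cite{AGY}.
\end{remark}

\section{Sharpness of the radius}\label{sec:sharp}

\begin{theorem}\label{thm:sharp}
For every $\rho>1/2$ there exist $d\ge1$ and $F=(a,x)\in\cP_d$ with positive amplitudes
such that the following hold for the exact data $\varphi=K*F$.
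\begin{enumerate}[leftmargin=*]
\item There is a strictly increasing $y$ with $\|y-x\|_\infty<\rho$ and $\varphi(y_j)<0$
for all $j$. The point $(0,y)$ is a local minimum of $L$ among signals with nonnegative
amplitudes, and $L(0,y)>0$.
\item There is a strictly increasing $z$ with $\|z-x\|_\infty<\rho$ and $\varphi(z_j)=0$
for all $j$. The point $(0,z)$ is a critical point of $L$, the polynomial $Q_z$ is a
global maximum of $V_F$, and $\det[K(z_i-x_j)]=0$.
\end{enumerate}
\end{theorem}

So $1/2$ cannot be increased in Corollary \ref{cor:det}, in statement 2 of Theorem
\ref{thm:geom}, or in Theorems \ref{thm:crit} and \ref{thm:pos}. The example is modeled
on the periodic train with nodes $2n\pm1/4$, whose first harmonic lies at the edge of the
band. We need to cut it off to a finite train while keeping nearly all of this harmonic
inside the band. A Wiener--Hopf factorization provides a suitable envelope. Let $\Pi_+$
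and $\Pi_-$ be the projections of $L^2(\R)$ to positive and negative frequencies.

\begin{lemma}\label{lem:WH}
For each $\eta>0$ there are smooth real functions $\chi,\psi$, and a smooth $U\in L^2(\R)$
without zeros, with the following properties. The function $\chi\not\equiv0$ is supported
in $[0,1]$, we have $0\le\chi\le1+\eta$ and $|\psi|\le\eta$, and
\[
 \Pi_-(\chi e^{i\psi}U)=U .
\]
\end{lemma}

\begin{proof}
Let $m(t)$ be a smooth function equal to $1$ outside $[0,1]$ that moves along the real
axis from $1$ to a large number $M$, then once clockwise around the circle $|m|=M$, and
then back to $1$ along the real axis. Write $1-1/m=\chi e^{i\psi}$, where $\psi$ is the
principal argument if $m\ne1$ and $\psi=0$ if $m=1$. The functions $\chi,\psi$ are smooth,
and they satisfy the required bounds for large $M$.

The function $m(t)(t-i)/(t+i)$ has winding number zero. So it equals $e^{\mu}$, where
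$\mu$ and all its derivatives are in $L^2$. The functions $\mu_\pm=\Pi_\pm\mu$ are smooth
and have integrable Fourier transforms. They extend to bounded analytic functions in the
upper and the lower half-plane, respectively. Put
\[
 U=\frac{e^{\mu_-}}{t-i},\qquad H=\frac{e^{-\mu_+}}{t+i}.
\]
Then $\Pi_-U=U$, $\Pi_-H=0$ and $U=mH$. Hence $\chi e^{i\psi}U=U-H$ has the required
projection.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Fix $\alpha\in(3\pi/4,\pi)$ with $\alpha-\pi/4<\pi\rho$. Since $\sqrt2\cos\alpha<-1$, we
can choose $\eta$ in Lemma \ref{lem:WH} so small that, for some $c>0$ and both signs,
\begin{equation}\label{eq:signs}
 \chi+\sqrt2\cos(\pm\alpha-\psi)\le-c,\qquad \chi+\sqrt2\cos(\pm\pi/4-\psi)\ge c .
\end{equation}
Write $U=|U|e^{i\omega}$ with $\omega$ smooth, and put $D=\chi|U|$ and
$\theta=\omega+\psi$. For large $\Lambda$, the function
$\Theta(t)=\pi t+\theta(t/\Lambda)$ satisfies $\Theta'=\pi+O(1/\Lambda)$ on
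$[-\Lambda,2\Lambda]$. Let the nodes of $F$ be the points $x_j$ with
\[
 D(x_j/\Lambda)>0,\qquad \Theta(x_j)\in\pm\pi/4+2\pi\mathbb Z,
\]
and let $a_j=\pi D(x_j/\Lambda)/\Theta'(x_j)>0$. For large $\Lambda$ this is a finite
nonempty set of nodes. By the Poisson summation formula, as distributions,
\[
 F=\sum_{k\in\mathbb Z}\cos(k\pi/4)\,D(t/\Lambda)\,e^{ik\Theta(t)} .
\]

We convolve each term with $K$, which retains the frequencies $e^{i\xi t}$ with
$|\xi|\le\pi$. All errors below are uniform in $t$ as $\Lambda\to\infty$. For $|k|\ge2$ and
$|\xi|\le\pi$, the phase $k\Theta(t)-\xi t$ has derivative at least $|k|$ in modulus. Two
integrations by parts bound the Fourier transform of the $k$-th term on the band by
$O(k^{-2}\Lambda^{-1})$. So these terms contribute $O(1/\Lambda)$ in total. The term $k=0$
contributes $D(t/\Lambda)+o(1)$. The term $k=1$ is
$2^{-1/2}e^{i\pi t}(De^{i\theta})(t/\Lambda)$, and the convolution retains the frequencies
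of $De^{i\theta}$ in $[-2\pi\Lambda,0]$. By Lemma \ref{lem:WH}, the result is
$2^{-1/2}e^{i\pi t}U(t/\Lambda)+o(1)$. The term $k=-1$ is its conjugate. Altogether,
\[
 \varphi(t)=|U|\big(\chi+\sqrt2\cos(\Theta(t)-\psi)\big)+o(1),
\]
where $U,\chi,\psi$ are evaluated at $t/\Lambda$.

If $\Theta(x_j)=\pm\pi/4+2\pi n$, define $y_j\in[-\Lambda,2\Lambda]$ by
$\Theta(y_j)=\pm\alpha+2\pi n$, with the same sign and the same $n$. Since $\alpha<\pi$,
the closed intervals between $x_j$ and $y_j$ are pairwise disjoint. For large $\Lambda$
their lengths are less than $\rho$. As $|U|$ is bounded below on $[-1,2]$,
\eqref{eq:signs} gives $\varphi(y_j)<0<\varphi(x_j)$. Let $z_j$ be a zero of $\varphi$
between $x_j$ and $y_j$.

The assertions about $L$ now follow from the formula
\[
 L(G)=\|\varphi\|^2-2\sum_j\varphi(y_j')\re b_j+\|K*G\|^2,\qquad G=(b,y').
\]
Finally, $\varphi\in H_{Q_z}$ gives $V_F(Q_z)=\|\varphi\|^2$, and $a$ is a null vector of
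$[K(z_i-x_j)]$.
\end{proof}

\appendix

\section{Moving the zeros of a band-limited function}\label{app:move}

\begin{proof}[Proof of Lemma \ref{lem:move}]
Put $g=Q_yS$ and $\beta=2\sigma/\pi$, and assume that $g\not\equiv0$. We first show that
\begin{equation}\label{eq:inf}
 \Big\|\sum_j\frac{|g(t)|}{|t-y_j|}\Big\|_p\le\beta\log(C_0d)\,\|g\|_p .
\end{equation}

The function $g$ is bounded on $\R$, and $e^{\pm i\sigma z}g(z)$ is bounded in the upper
and the lower half-plane, respectively \cite[Chapter 6]{Boas}. So
$|e^{\pm i\sigma z}g(z)|^{1/2}$ is majorized there by the Poisson integral of $|g|^{1/2}$.
The inequality
\[
 u^2-2uR\cos\vartheta+R^2\ge\tfrac12(u^2+R^2)\sin^2\vartheta
\]
shows that the Poisson kernel at $t+Re^{i\vartheta}$ is at most $2/|\sin\vartheta|$ times
the kernel at $t+iR$. Let $\mathcal M$ be the Hardy--Littlewood maximal operator, which
dominates the Poisson integrals at the points $t+iR$. Then
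\[
 |g(t+Re^{i\vartheta})|\le\frac{4e^{\sigma R|\sin\vartheta|}}{\sin^2\vartheta}\,
 \big(\mathcal M(|g|^{1/2})(t)\big)^2 .
\]
Put $g^\sharp=16\,\big(\mathcal M(|g|^{1/2})\big)^2$. The maximal theorem in $L^{2p}$ gives
$\|g^\sharp\|_p\le C\|g\|_p$.

Fix $t$ with $g(t)\ne0$, and put $u_j=|t-y_j|$ and
$\lambda=\log(g^\sharp(t)/|g(t)|)\ge0$. By Jensen's formula,
\begin{equation}\label{eq:jensen}
 \sum_j\log^+(R/u_j)\le\beta R+\lambda\qquad(R>0).
\end{equation}
We split $\sum1/u_j$ into three parts. The terms with $u_j>d$ contribute at most $1$. A
nonempty sum of numbers greater than $2$ is at most their product, so \eqref{eq:jensen}
with $R=e$ gives
\[
 \sum_{u_j<1}\frac1{u_j}\le\prod_{u_j<1}\frac e{u_j}\le e^{e\beta+\lambda}.
\]
For $1\le u\le d$ we have the identity
\[
 \frac1u=\int_1^d\log^+\!\Big(\frac Ru\Big)\frac{dR}{R^2}+\frac{1+\log(d/u)}d .
\]
By \eqref{eq:jensen}, the terms with $1\le u_j\le d$ therefore contribute at most
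$\beta\log d+2\lambda+\beta+1$. In total, $\sum1/u_j\le\beta\log d+Ce^\lambda$, that is,
\[
 \sum_j\frac{|g(t)|}{|t-y_j|}\le\beta\log d\;|g(t)|+Cg^\sharp(t).
\]
This proves \eqref{eq:inf}.

Now put $y(s)=y+s(x-y)$ and $g_s=Q_{y(s)}S$. This is a polynomial in $s$ with
coefficients in $L^p$, and
\[
 \frac{d}{ds}g_s=-\sum_j(x_j-y_j)\frac{g_s}{t-y_j(s)} .
\]
By \eqref{eq:inf} for $g_s$, the derivative has norm at most
$\rho\beta\log(C_0d)\|g_s\|_p$. Gr\"onwall's inequality gives
$\|g_1\|_p\le(C_0d)^{\beta\rho}\|g_0\|_p$.
\end{proof}

\section{Finitely many samples}\label{app:disc}

Suppose that the data consist of $N\ge2$ samples, at the frequencies $s_k=k/N$ with
$k=-\frac{N-1}2,\dots,\frac{N-1}2$, and that $L$ is the mean square misfit over them. The
nodes are then determined modulo $N$, and the unit of length is one bin of the discrete
Fourier transform.

\begin{proposition}
In this setting, let $G=(b,y)$ be a critical point with nodes distinct modulo $N$, and let
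$F=(a,x)$ satisfy $\|x-y\|_\infty\le\rho\le1/2$. Then $\gamma^2L(G)\le L(F)$, and $L(F)=0$
implies $L(G)=0$.
\end{proposition}

\begin{proof}
Replace $PW$ by the span of the functions $e^{2\pi is_kt}$, take all norms and inner
products over $[0,N]$, and put
\[
 K(t)=\frac1N\sum_ke^{2\pi is_kt},\qquad Q_y(t)=\prod_j\sin\frac{\pi(t-y_j)}N .
\]
Then \eqref{eq:repr} holds. The ratio $Q_x/Q_y$ is a rational function of $e^{2\pi it/N}$,
bounded at $0$ and at $\infty$. So if $S$ is entire and $Q_yS$ lies in the span, then
$Q_xS$ does too.

The proof of Lemma \ref{lem:pos} applies to trigonometric polynomials of period $N$ and
type at most $2\pi(N-1)/N$, with $\{f<0\}$ viewed on the circle. Strictness now comes from
Bernstein's inequality, since the type is less than $2\pi$. The pointwise estimate of
Appendix \ref{app:move} applies to the representatives of the zeros $y_j$ nearest to $t$,
and the maximal theorem holds over a period with an absolute constant. As
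$\frac\pi N|\cot\frac{\pi u}N|\le1/|u|$ for $|u|\le N/2$, Lemma \ref{lem:move} follows as
before; we take $C_0$ large enough for both settings. The proofs of Proposition
\ref{prop:angle} and Theorem \ref{thm:crit} now give the two assertions.
\end{proof}

\end{document}
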